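# What the Fifth Term Adds: Sharp Worst-case Rates of a Hybrid Conjugate Gradient Method in Terms of Its Line Search Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background and Objective:** The five-term hybrid conjugate gradient method of Adeleke and Osinuga differs from an earlier four-term method by one entry in its denominator. The two methods have the same convergence theorem. This study asks whether the extra entry gives any provable advantage. **Methodology:** The signed errors of the line search are treated as data, and the worst case is taken over nonconvex functions with Lipschitz gradient in all dimensions. **Results:** For every error sequence allowed by the strong Wolfe conditions, the worst-case gradient norm of each method is determined up to a factor depending only on the Wolfe parameters. The upper bound holds for all standard Wolfe steps. With the Curry-Altman rule, which stops slightly short of the exact step, the five-term method has worst-case iteration complexity Θ(ε⁻²), while the four-term method has Θ(ε⁻⁴). For Wolfe steps with a small constant undershoot, the leading constants are also found. **Conclusion:** For strong Wolfe error sequences, the fifth term never worsens the order of the worst-case rate, and it can halve the complexity exponent.

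**Key words:** Hybrid conjugate gradient method, Wolfe line search, Curry-Altman rule, line search errors, worst-case complexity

## INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$, and write $g_k=g(x_k)$. A conjugate gradient (CG) method for minimizing $f$ has the form:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\tag{1}$$

Adeleke and Osinuga [1] proposed the parameter:

$$\beta_k=\frac{\|g_k\|^2-\max\left\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\right\}}{\max\left\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1}),\ -d_{k-1}^Tg_{k-1}\right\}}\tag{2}$$

The entries of the denominator come from the Fletcher-Reeves (FR) [2], Dai-Yuan (DY) [3] and conjugate descent (CD) [4] methods. Deleting the third entry gives the four-term method of Jian *et al.* [5]. Both hybrids were analysed under the standard Wolfe conditions, with $0<\delta\le\sigma<1$:

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k\tag{3}$$

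In both cases the conclusion is $\liminf\|g_k\|=0$. It is therefore natural to ask what the added entry achieves.

The three entries are equal when every line search is exact, so the answer must depend on the line search errors:

$$\ell_0=0,\qquad \ell_k=\frac{g_k^Td_{k-1}}{-g_{k-1}^Td_{k-1}}\quad(k\ge1)\tag{4}$$

A step is called *exact* if $\ell_k=0$, an *undershoot* if $\ell_k<0$ and an *overshoot* if $\ell_k>0$. Equation 3 requires $\ell_k\ge-\sigma$, and the strong Wolfe conditions require $|\ell_k|\le\sigma$.

This study finds the worst-case rate as an explicit function of the sequence $(\ell_k)$, for all sequences in $[-\sigma,\sigma]$. The added entry turns out to convert undershoots into damping of the search direction. Under the classical Curry-Altman rule [6], this lowers the iteration complexity from order $\varepsilon^{-4}$ to order $\varepsilon^{-2}$.

Section 2 reviews earlier work and states the rate formula. Section 3 proves the damping property, and section 4 proves the upper and lower bounds. The methods are compared in section 5, and section 6 concludes.

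## OVERVIEW OF RELATED RESULTS AND NEW RATE FORMULA

The numerator of Eq. 2 is a truncation of that of Wei *et al.* [7]. It is small after a short step, a mechanism first exploited systematically by Gilbert and Nocedal [8]. The convergence proof in [1] follows the recursion of Dai and Yuan [3] for $\|d_k\|^2/(g_k^Td_k)^2$. That argument yields only $\min_{k\le N}\|g_k\|^2=O(1/\log N)$, and it does not distinguish the two hybrids. Both ideas are used below.

The closest earlier result on the sign of the error is due to Dai and Yuan [9]. They showed that the CD method converges when overshoots are forbidden and can fail when they are allowed.

Steepest descent needs $O(\varepsilon^{-2})$ iterations to reach $\|g_k\|\le\varepsilon$, and Cartis *et al.* [10] showed that the exponent is sharp. CG methods with this guarantee have been built using restarts or safeguards, by Chan--Renous-Legoubin and Royer [11], Neumaier *et al.* [12] and Kimiaei and Babaie-Kafaki [13]. Grippo and Lucidi [14] controlled the directions through a special backtracking rule instead.

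Das Gupta *et al.* [15] computed worst cases of the FR and Polak-Ribière-Polyak methods with exact searches on strongly convex functions. They saw no prior reason to expect an improvement from inexact searches. For the hybrids considered here, on nonconvex functions, such an improvement does occur. I know of no earlier result that determines the rate of a CG method for each prescribed error sequence.

Three methods are treated together:

- **H5** is the five-term method of Eq. 2.
- **H4** omits the CD entry and is the method of [5].
- **H4′** omits the FR entry.

Put $\lambda_k=\min\{\ell_k,1\}$. For $k\ge1$, define the *friction* $\varphi_k\in[0,2]$ by:

$$\varphi_k=\begin{cases}\max\{\lambda_{k-1}-\lambda_k,\ 0,\ -\lambda_k\}&\text{for H5}\\ \max\{\lambda_{k-1}-\lambda_k,\ 0\}&\text{for H4}\\ \max\{0,\ -\lambda_k\}&\text{for H4}'\end{cases}\tag{5}$$

Cut $\{0,\dots,N-1\}$ into consecutive *blocks*, starting from 0. A block that starts at $i$ consists of all $k\in[i,N-1]$ with $\varphi_{i+1}+\dots+\varphi_k<1$. If the block lengths are $n_1,\dots,n_J$, put:

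$$S_N=\sqrt{n_1}+\dots+\sqrt{n_J}\tag{6}$$

The main result is that **the worst-case value of $\min_{k\le N}\|g_k\|^2$ is of order $1/S_N$** whenever all $|\ell_k|\le\sigma$.

Let $\Phi_N=\varphi_1+\dots+\varphi_{N-1}$. The friction accumulated from the start of one block to the start of the next lies in $[1,3)$. Hence $J-1\le\Phi_N<3J$. Since $\max\{\sqrt N,J\}\le S_N\le\sqrt{JN}$, it follows that:

$$\max\{\sqrt N,\ \Phi_N/3\}\le S_N\le\sqrt{N(1+\Phi_N)}\tag{7}$$

## HYBRID CG ALGORITHM AND DAMPING PROPERTY

**Hybrid CG algorithm:**

**Step 1:** Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

**Step 2:** Stop if $g_k=0$.

**Step 3:** Choose $\alpha_k>0$ satisfying Eq. 3 and form $x_{k+1}$.

**Step 4:** Form $d_{k+1}$ with the parameter of H5, H4 or H4′. Increase $k$ by one and go to step 2.

While the gradients are nonzero, write:

$$G_k=\|g_k\|^2,\qquad p_k=-g_k^Td_k,\qquad v_k=\frac{d_k}{p_k},\qquad t_k=\|v_k\|^2$$

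$$\theta_k=1-\max\left\{0,\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|}\right\},\qquad \xi_0=1,\qquad \xi_k=\frac{\beta_kp_{k-1}}{p_k}$$

Let $\mu_k=\max\{\xi_{k-1}\ell_{k-1},\ \ell_k,\ 0\}$, with the third entry omitted for H4 and the first omitted for H4′. In every case $\mu_k\ge\ell_k$. Note also that $g_k^Tv_k=-1$, so $G_kt_k\ge1$.

**Lemma 1:** For each of the three methods, $p_k>0$. Moreover, for $k\ge1$:

$$\xi_k=\frac{\theta_k}{1+\mu_k-\theta_k\ell_k}\in[0,1],\qquad G_k=p_k(1+\xi_k\ell_k)\tag{8}$$

$$v_k=\xi_kv_{k-1}-\frac{g_k}{p_k},\qquad t_k=\xi_k^2t_{k-1}+\frac{1-\xi_k^2\ell_k^2}{G_k}\tag{9}$$

$$\theta_k\ge(1-\sigma)\xi_k,\qquad \xi_{k-1}\xi_k\le\frac1{1+\varphi_k}\tag{10}$$

**Proof:** Use induction, starting from $p_0=G_0$. The three entries in the denominator of Eq. 2 equal $p_{k-1}$ times $1+\xi_{k-1}\ell_{k-1}$, $1+\ell_k$ and $1$, respectively. The denominator is therefore $p_{k-1}(1+\mu_k)>0$, and the numerator is $\theta_kG_k$. Hence:

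$$p_k=G_k-\beta_kp_{k-1}\ell_k=G_k\,\frac{1+\mu_k-\theta_k\ell_k}{1+\mu_k}$$

Since $\mu_k\ge\ell_k\ge-\sigma$:

$$1+\mu_k-\theta_k\ell_k\ge1-\sigma(1-\theta_k)\ge\max\{\theta_k,1-\sigma\}$$

This proves $p_k>0$, Eq. 8 and the first part of Eq. 10.

Dividing the recursion for $d_k$ by $p_k$ gives the formula for $v_k$. Squaring $v_k+g_k/p_k=\xi_kv_{k-1}$ gives $t_k=\xi_k^2t_{k-1}+2/p_k-G_k/p_k^2$. By Eq. 8, this is the stated formula for $t_k$.

For the last inequality, assume $\xi_{k-1}\xi_k>0$. The key estimate is:

$$\mu_k-\ell_k\ge\varphi_k-(1-\xi_{k-1})$$

If $\ell_k\ge1$, it holds because $\varphi_k=0$. Otherwise $\lambda_k=\ell_k$, and it follows from $\xi_{k-1}\ell_{k-1}\ge\xi_{k-1}\lambda_{k-1}\ge\lambda_{k-1}-(1-\xi_{k-1})$. Consequently:

$$\frac1{\xi_k}=\frac{1+\mu_k}{\theta_k}-\ell_k\ge1+\mu_k-\ell_k\ge\xi_{k-1}+\varphi_k\ge\xi_{k-1}(1+\varphi_k)$$

This completes the proof. ∎

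## GLOBAL CONVERGENCE RATE

**Assumption:**

(i) The level set $\{x:f(x)\le f(x_0)\}$ is bounded and $f(x_0)-\inf f\le\Delta$.

(ii) The gradient is $L$-Lipschitz on $\mathbb R^n$.

Fix a method, the parameters $\delta,\sigma$ and the errors $\ell_1,\dots,\ell_N$. Define:

$$E_N=\sup\ \frac{\min_{0\le k\le N}\|g_k\|^2}{L\Delta}$$

The supremum is over all dimensions, all functions satisfying (i)-(ii) and all runs of the algorithm with these errors. Replacing $f(x)$ by $af(x/b)$ with $a,b>0$, and rescaling the steps, preserves Eq. 1-4. Thus $E_N$ does not depend on $L$ or $\Delta$.

**Theorem 1:** Under (i)-(ii), every run of $N\ge1$ standard Wolfe steps of H5, H4 or H4′ satisfies:

$$\min_{0\le k\le N}\|g_k\|^2\le\frac{35\,L\Delta}{\delta(1-\sigma)\,S_N}\tag{11}$$

**Proof:** Let $\varepsilon=\min_{k\le N}\|g_k\|$, which may be assumed positive. Define $T_0=1$, $T_k=1+\xi_k^2T_{k-1}$ and $a_k=T_k^{-1/2}$. Equation 9 gives $\varepsilon^2t_k\le T_k$.

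Put $y=g_k-g_{k-1}$. The definition of $\theta_k$ gives $\|y\|^2\ge2\theta_k\|g_k\|\|g_{k-1}\|\ge2\theta_k\varepsilon^2$. Also $y^Tv_{k-1}=1+\ell_k\ge1-\sigma$, so $\|y\|\ge(1-\sigma)\varepsilon a_{k-1}$. By Eq. 3 and (ii):

$$f(x_{k-1})-f(x_k)\ge\frac{\delta\|x_k-x_{k-1}\|}{\sqrt{t_{k-1}}}\ge\frac{\delta\varepsilon a_{k-1}\|y\|}{L}$$

Summation gives:

$$\delta\varepsilon^2\sum_{k=1}^Nc_k\le L\Delta,\qquad c_k=a_{k-1}\max\left\{\sqrt{2\theta_k},\ (1-\sigma)a_{k-1}\right\}\tag{12}$$

There are three cases for each $k$.

**Case I:** If $\xi_k\ge1/2$, then Eq. 10 gives $c_k\ge\sqrt{1-\sigma}\,a_{k-1}$.

**Case II:** If $T_{k-1}\le4$, then $c_k\ge(1-\sigma)a_{k-1}/2$.

**Case III:** Otherwise $T_k\le1+T_{k-1}/4\le T_{k-1}/2$, so $a_{k-1}\le a_k/\sqrt2$.

In all cases $a_{k-1}\le2c_k/(1-\sigma)+a_k/\sqrt2$. Summing and using $a_N\le a_0$ gives:

$$\sum_{k=0}^{N-1}a_k\le\frac7{1-\sigma}\sum_{k=1}^Nc_k\tag{13}$$

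Next, $T_k=\sum_{i=0}^k\prod_{m=i+1}^k\xi_m^2$. Suppose $i$ lies in block $h$ and $k$ lies in block $j\ge h$. By Eq. 10:

$$\prod_{m=i+1}^k\xi_m^2\le\prod_{m=i+2}^k\frac1{1+\varphi_m}\le2^{1+h-j}$$

The last step is trivial for $j\le h+1$. For larger $j$, the range of the product contains $j-h-1$ disjoint intervals, each with total friction at least 1.

Thus $T_k\le U_j:=\sum_{h\le j}2^{1+h-j}n_h$ throughout block $j$. Subadditivity of the square root gives:

$$\sum_j\sqrt{U_j}\le\frac{\sqrt2}{1-2^{-1/2}}S_N\le5S_N$$

By the Cauchy-Schwarz inequality:

$$S_N^2\le\Big(\sum_j\frac{n_j}{\sqrt{U_j}}\Big)\Big(\sum_j\sqrt{U_j}\Big)\le5S_N\sum_{k=0}^{N-1}a_k$$

Together with Eq. 12 and 13, this proves Eq. 11. ∎

The lower bound is obtained by prescribing a run and then interpolating it, as in [10] and in Drori and Shamir [16]. The following extension theorem is due to Wells [17]. The explicit formula is that of Azagra *et al.* [18].

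**Lemma 2 [17, 18]:** Let $M>0$. Suppose a family of triples $(x_i,g_i,f_i)$, finite or infinite, satisfies for all $i,j$:

$$\left|f_j-f_i-\tfrac12(g_i+g_j)^T(x_j-x_i)\right|\le\frac M4\|x_j-x_i\|^2-\frac1{4M}\|g_j-g_i\|^2\tag{14}$$

Put $Q(x)=\inf_i\{f_i+g_i^T(x-x_i)+\frac M2\|x-x_i\|^2\}$, and let conv denote the convex envelope. Then $f=\operatorname{conv}(Q+\frac M2\|\cdot\|^2)-\frac M2\|\cdot\|^2$ has an $M$-Lipschitz gradient, with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.

Since $Q\ge f_-:=\inf_i\{f_i-\|g_i\|^2/(2M)\}$, the formula gives $f\ge f_-$. For bounded data, the level sets can be made bounded by adding an arbitrarily small multiple of the squared distance to a ball containing the points. Hence, if the data contain a run with the prescribed errors and with all $\|g_k\|\ge1$, then:

$$E_N\ge\frac1{M(f_0-f_-)}\tag{15}$$

**Theorem 2:** There is $c=c(\delta,\sigma)>0$ such that, for each of the three methods, every $N\ge1$ and all $\ell_1,\dots,\ell_N\in[-\sigma,\sigma]$:

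$$\frac c{S_N}\le E_N\le\frac{35}{\delta(1-\sigma)S_N}\tag{16}$$

The lower bound is realized in $\mathbb R^{N+1}$ by a function that is strictly convex on each segment $[x_k,x_{k+1}]$. In particular, $x_{k+1}$ is the first point on its search ray with error $\ell_{k+1}$.

**Proof:** Only the lower bound remains. Below, $C$ denotes constants depending only on $\delta$ and $\sigma$.

**Part I (gradients and directions):** Let $e_0,\dots,e_N$ be orthonormal and put $g_0=-e_0$. Given a number $G_k\ge\max\{1,1/t_{k-1}\}$, to be chosen in part II, define:

$$g_k=\frac{\ell_k}{t_{k-1}}v_{k-1}-\sqrt{G_k-\frac{\ell_k^2}{t_{k-1}}}\;e_k\tag{17}$$

Then form $d_k$ by the method. Both $g_k$ and $v_k$ lie in the span of $e_0,\dots,e_k$, and:

$$\|g_k\|^2=G_k,\qquad g_k^Tv_{k-1}=\ell_k,\qquad g_k^Tg_{k-1}=-\ell_k/t_{k-1}$$

So the errors are the prescribed ones. Lemma 1 applies, since its proof is purely algebraic. Moreover:

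$$1-\theta_k\le\frac{\sigma}{t_{k-1}\sqrt{G_kG_{k-1}}}\le\sigma,\qquad \xi_k\ge\frac{1-\sigma}3\tag{18}$$

Put $\eta_k=1/\xi_k-1$. Since $\xi_{k-1}\ell_{k-1}\le\ell_{k-1}+\sigma(1-\xi_{k-1})$, Eq. 8 gives:

$$\eta_k=(1+\mu_k)\frac{1-\theta_k}{\theta_k}+\mu_k-\ell_k\le\frac{2(1-\theta_k)}{1-\sigma}+\varphi_k+\sigma\min\{1,\eta_{k-1}\}$$

Suppose that $i\le k$ lie in one block and that $\sum_{m=i+1}^k(1-\theta_m)\le1$. Summing the last inequality gives:

$$(1-\sigma)\sum_{m=i+1}^k\eta_m\le\frac2{1-\sigma}+1+\sigma\le\frac4{1-\sigma}$$

As $\xi_m\ge e^{-\eta_m}$, every such pair $i,k$ satisfies:

$$\prod_{m=i+1}^k\xi_m^2\ge\gamma:=e^{-8/(1-\sigma)^2}\tag{19}$$

**Part II (choice of the norms):** Put:

$$c_0=\frac{(1-\sigma)^3}9,\qquad \kappa=\frac{(1-\sigma)\gamma^2}8,\qquad R=\frac2\kappa$$

Choose an integer $P$ with $(1+c_0)^P\gamma\ge1$. Each index is made *small*, with $G_k=\max\{1,1/t_{k-1}\}$, or *large*, with $G_k=R^2$.

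The first $P$ indices of each block are small, or all of them if the block is shorter. The remaining indices alternate, beginning with a large one. Index 0 counts as small, with $G_0=t_0=1$, and index $N$ is large. It will be shown that $t_k\ge\gamma$ for $k<N$. Hence these choices are admissible and $1\le G_k\le R^2$.

At a small index $k\ge1$, Eq. 9 and 18 give:

$$t_k=\frac{1+\xi_k^2(G_kt_{k-1}-\ell_k^2)}{G_k}\ge(1+c_0)\min\{1,t_{k-1}\}$$

So the initial small indices of a block preserve the bound $t_k\ge\gamma$. If the block has a $P$-th index $b$, then $t_b\ge1$. In the rest of that block, the claim is:

$$t_{b+j}\ge\max\{\gamma,\kappa j\}\tag{20}$$

This holds for $j=0$. Assume it for all indices below some $j\ge1$. For $1\le i\le j$, one of $G_{b+i}$ and $G_{b+i-1}$ equals $R^2$, so Eq. 18 gives:

$$1-\theta_{b+i}\le\frac1{R\,t_{b+i-1}}\le\min\left\{\frac\kappa{2\gamma},\ \frac1i\right\}$$

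If $j\le\gamma/\kappa$, these numbers have sum at most 1. Equations 9 and 19 then give $t_{b+j}\ge\gamma t_b\ge\gamma$, as required.

If $j>\gamma/\kappa\ge8$, their sum over $j/2<i\le j$ is at most 1. The interval $[j/2,j]$ contains at least $j/8$ even integers $i$. For each of them, $b+i$ is small and contributes at least $(1-\sigma)\gamma$ through the last term of Eq. 9. By Eq. 19, at least the fraction $\gamma$ of this contribution remains at index $b+j$. Hence $t_{b+j}\ge\kappa j$, which proves Eq. 20.

A block of length $n_j$ therefore contributes at most $P/\sqrt\gamma+2\sqrt{n_j/\kappa}$ to $\sum t_k^{-1/2}$. Thus:

$$\sum_{k=0}^{N-1}t_k^{-1/2}\le CS_N\tag{21}$$

**Part III (the path):** Put $u_k=v_k/\sqrt{t_k}$, $x_0=0$ and $x_{k+1}=x_k+u_k$. Parametrize the resulting polygon by $X(k+w)=x_k+wu_k$, $0\le w\le1$.

By Eq. 9 and 17, $u_k=\cos\psi_k\,u_{k-1}+\sin\psi_k\,e_k$ for some $\psi_k\in(0,\pi)$. The angle between $-g_k$ and $u_{k-1}$ has cosine $-\ell_k/\sqrt{G_kt_{k-1}}\ge-\sigma$. Adding a nonnegative multiple of $u_{k-1}$ to $-g_k$ cannot enlarge this angle. Hence $\cos\psi_k\ge-\sigma$ and $\tan^2(\psi_k/2)\le2/(1-\sigma)$.

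Let $0\le r<r+s\le N$. The arc from $X(r)$ to $X(r+s)$ uses directions $u_i,\dots,u_j$ with $j-i+1\le s+2$. Define:

$$z=u_i+\sum_{k=i+1}^j\tan(\psi_k/2)\,e_k$$

Induction gives $z^Tu_k=1$ for $i\le k\le j$, so $z^T(X(r+s)-X(r))=s$. Also $\|z\|^2\le2(s+2)/(1-\sigma)$. Therefore:

$$\|X(r+s)-X(r)\|^2\ge\frac{(1-\sigma)s^2}{2(s+2)}\ge\frac{1-\sigma}6\min\{s,s^2\}\tag{22}$$

**Part IV (the function):** Put $q=2/(1-\delta)$. Prescribe gradients and values along the whole path by:

$$Y(k+w)=g_k+w^q(g_{k+1}-g_k),\qquad F(r)=\int_0^rY^TX'$$

On the $k$-th segment:

$$F'(k+w)=\frac{-1+(1+\ell_{k+1})w^q}{\sqrt{t_k}}$$

This derivative is strictly increasing in $w$. Integration gives $F(k)-F(k+1)\ge\delta/\sqrt{t_k}$, which is the first Wolfe condition. It also gives $F\ge-CS_N$, by Eq. 21.

The map $Y$ is bounded by $R$ and is $2qR$-Lipschitz. Consider two triples $(X,Y,F)$ with parameters $r$ and $r+s$. The left side of Eq. 14 equals:

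$$\left|\int_r^{r+s}\Big(Y-\frac{Y(r)+Y(r+s)}2\Big)^TX'\right|\le2qR\min\{s,s^2\}$$

In addition, $\|Y(r+s)-Y(r)\|^2\le4q^2R^2\min\{s,s^2\}$. By Eq. 22, Eq. 14 holds with $M=72qR/(1-\sigma)$.

Finally, $f_0-f_-\le CS_N+R^2/(2M)$ and $S_N\ge1$. Equation 15 completes the proof. ∎

## WORST-CASE COMPARISON

The Curry-Altman rule [6] with parameter $\tau\in(0,1)$ takes the smallest $\alpha>0$ for which $g(x_k+\alpha d_k)^Td_k=\tau g_k^Td_k$. This step exists because $f$ is bounded below. It satisfies Eq. 3 whenever $\delta\le\tau\le\sigma$, and its error is $-\tau$.

**Corollary 1:** Use the Curry-Altman rule with a fixed $\tau\in(0,1)$, and let $K=L\Delta/\varepsilon^2\to\infty$. Over all dimensions and all functions satisfying (i)-(ii), the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ is $\Theta(K)$ for H5 and $\Theta(K^2)$ for H4.

**Proof:** Take $\delta=\sigma=\tau$. For H5, all $\varphi_k=\tau$, so $S_N=\Theta(N)$ by Eq. 7. For H4, $\varphi_1=\tau$ and all later frictions vanish, so $S_N=\sqrt N$. Apply Theorem 2. Its last assertion shows that the constructed steps are those selected by the rule. ∎

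The gain for H5 does not require a constant error. For any Wolfe steps with $\ell_k\le-\tau$, every block has length at most $\lceil1/\tau\rceil\le2/\tau$. Hence $S_N\ge N\sqrt{\tau/2}$ and:

$$\min_{k\le N}\|g_k\|^2\le\frac{50\,L\Delta}{\delta(1-\sigma)\sqrt\tau\,N}$$

**Corollary 2:** For error sequences in $[-\sigma,\sigma]$, the following statements hold.

(a) For each method, $E_N=O(1/N)$ if and only if $\liminf\Phi_N/N>0$.

(b) Up to a factor depending on $\delta$ and $\sigma$, exact steps give the largest $E_N$ of all error sequences.

(c) Up to such a factor, $E_N$ for H5 is at most $E_N$ for H4 or H4′ with the same errors.

**Proof:** Statements (a) and (b) follow from Eq. 7 and 16, since exact steps give $S_N=\sqrt N$. The proof of Theorem 1 links the friction to the method only through Eq. 10. That inequality remains true for H5 if its friction is replaced by the smaller friction of H4 or H4′. The lower bound for those methods then gives (c). ∎

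Table 1 lists some consequences of Eq. 7 and 16. In its last row, the lower estimate of $S_N$ for H5 and H4′ uses the fact that all blocks have length $O(N^a)$.

**Table 1:** Exact order of $E_N$, for fixed $0<\tau\le\sigma$ and $0<a<1$

| Errors $\ell_1,\ell_2,\dots$ | H5 | H4 (no CD entry) | H4′ (no FR entry) |
|---|---|---|---|
| $0,0,\dots$ or $\tau,\tau,\dots$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $-\tau,-\tau,\dots$ | $N^{-1}$ | $N^{-1/2}$ | $N^{-1}$ |
| $\tau,0,\tau,0,\dots$ | $N^{-1}$ | $N^{-1}$ | $N^{-1/2}$ |
| $\ell_k=-\tau k^{-a}$ | $N^{-1+a/2}$ | $N^{-1/2}$ | $N^{-1+a/2}$ |

So neither the CD entry nor the FR entry can be removed without loss. The DY entry is needed for descent. Without it, a standard Wolfe step with $\ell_1>1$ gives $g_1^Td_1=(\ell_1-1)\|g_1\|^2>0$.

For a small constant undershoot, the leading constants can also be determined.

**Theorem 3:** Fix $\delta$ and $\sigma$, and let $\ell_k=-\tau$ for all $k\ge1$. As $N\to\infty$ and $\tau\downarrow0$, at arbitrary relative speeds:

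$$E_N\sim\frac{\sqrt\tau}{2\delta\operatorname{arcosh}(e^{\tau N})}\quad\text{for H5},\qquad\qquad E_N\sim\frac1{\delta\sqrt{8N}}\quad\text{for H4}\tag{23}$$

Here $E_N$ ranges over all Wolfe steps with this error, including steps beyond the first such point on the ray.

**Proof:** Put $\rho=\tau$ for H5 and $\rho=0$ for H4. Define:

$$\bar T_k=\sum_{i=0}^k(1+\rho)^{-2i},\qquad A_N=\sum_{k=0}^{N-1}\bar T_k^{-1/2}$$

The numbers $\bar T_k^{-1/2}$ decrease, and they are comparable to $(k+1)^{-1/2}+\sqrt\rho$ with absolute constants. So $A_N$ is comparable to $\sqrt N+\sqrt\rho\,N$. It follows that:

$$A_N=o(N),\qquad \sum_{k<N}\bar T_k^{-1}=o(A_N),\qquad A_m=o(A_N)\ \text{ if }m=o(N)\tag{24}$$

The first two parts below show that $E_N\sim1/(\sqrt2\,\delta A_N)$.

**Part I (upper bound):** Use the notation of Theorem 1. Equation 8 gives $\xi_k\le1/(1+\rho)$ and $\theta_k\ge(1-\tau)\xi_k$. In particular $T_k\le\bar T_k$. By Eq. 12, it suffices to prove $\sum c_k\ge(\sqrt2-o(1))A_N$, so assume $\sum c_k\le\sqrt2A_N$.

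Fix $\zeta\in(0,1)$, and let $m$ be the number of indices $1\le k\le N$ with $\xi_k<1-\zeta$. Sum the inequality $\log(T_k/T_{k-1})\le\xi_k^2-1+a_{k-1}^2$. Using $T_N\ge1$, Eq. 13 and Eq. 24 gives:

$$\zeta m\le\sum_{k<N}a_k^2\le\sum_{k<N}a_k=o(N)$$

The remaining indices give:

$$\sum c_k\ge\sqrt{2(1-\tau)(1-\zeta)}\,(A_N-A_m)$$

Apply Eq. 24 and then let $\zeta\to0$.

**Part II (lower bound):** Use Eq. 17 with all $G_k=1$. This is admissible because $G_kt_k\ge1$. Then $\theta_k=1-\tau/t_{k-1}$ and $t_k\le\bar T_k$.

For H5, $\mu_k=0$ and $\xi_k\ge\theta_k/(1+\tau)$. Hence:

$$t_k\ge(1+\tau)^{-2}t_{k-1}+1-3\tau$$

For H4, the FR entry is the largest, so $\beta_k=\theta_k$. Also $1\le p_k\le1/(1-\tau)$ by Eq. 8. Hence:

$$\|d_k\|^2=\theta_k^2\|d_{k-1}\|^2+2p_k-1\ge\|d_{k-1}\|^2+1-2\tau p_{k-1}^2$$

For both methods it follows that $t_k\ge(1-O(\tau))\bar T_k$, uniformly in $k$.

By Eq. 9 and 17, $v_k$ equals $\chi_kv_{k-1}$ plus a multiple of $e_k$, where:

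$$\chi_k=1-\theta_k+\xi_k(1-\tau+\tau\theta_k)$$

Equation 8 and $\mu_k\ge-\tau$ give $0\le\chi_k\le1$. Thus $-1\le g_i^Tv_k\le0$ and $0\le v_i^Tv_k\le t_i$ for $i\le k$. For $i\le k<j$ and small $\tau$, Eq. 17 then gives:

$$g_i^Tg_j\ge0,\qquad |g_j^Tv_k|\le\tau t_k/t_{j-1}\le1$$

Starting from $x_0=0$ and $f_0=0$, define:

$$h_k=\sqrt2+\frac8{\sqrt{t_k}},\qquad x_{k+1}=x_k+\frac{h_kv_k}{\sqrt{t_k}},\qquad f_{k+1}=f_k-\frac{\delta h_k}{\sqrt{t_k}}$$

These data satisfy Eq. 3. For $i<j$, the left side of Eq. 14 is at most $2\sum_{k=i}^{j-1}h_k/\sqrt{t_k}$. With $M=1$, its right side is at least $\frac14\sum_{k=i}^{j-1}h_k^2-\frac12$. Since $h_k^2\ge2+8h_k/\sqrt{t_k}$, Eq. 14 holds. By Eq. 24:

$$f_0-f_-=\delta\sum_{k<N}\frac{h_k}{\sqrt{t_k}}+\frac12=(\sqrt2\,\delta+o(1))A_N$$

Equation 15 gives the required lower bound.

**Part III (evaluation):** For H4, $A_N\sim2\sqrt N$. For H5, put $\omega=\log(1+\tau)$. Comparison of the decreasing sum with its integral gives:

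$$A_N=\sqrt{1-e^{-2\omega}}\sum_{k=1}^N\frac1{\sqrt{1-e^{-2\omega k}}}=\frac{\sqrt{1-e^{-2\omega}}}\omega\operatorname{arcosh}(e^{\omega N})+O(1)$$

The function $x\mapsto\operatorname{arcosh}(e^x)$ is increasing, concave and zero at 0. Since $\omega\sim\tau$, it follows that $A_N\sim\sqrt{2/\tau}\,\operatorname{arcosh}(e^{\tau N})$. This proves Eq. 23. ∎

The two expressions in Eq. 23 are asymptotically equal when $\tau N\to0$. When $\tau N\to\infty$, the value for H5 is smaller by the factor $\sqrt{\tau N/2}$. The fifth term therefore begins to matter after about $1/\tau$ iterations.

## CONCLUSION

For strong Wolfe error sequences, the worst-case rates of the five-term and four-term hybrids are governed by the single quantity $S_N$. The four-term method gains friction only when the error decreases from one step to the next. The five-term method also gains friction from every undershoot, which lowers the complexity exponent from 4 to 2 under the Curry-Altman rule.

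The bounds count iterations, not function evaluations. The hard functions depend on $N$, have $N+1$ variables and have bounded level sets with no uniform bound on their diameters. Sharp rates for each error sequence in a fixed dimension, or with overshoots larger than $\sigma$, are not determined here.

## SIGNIFICANCE STATEMENT

Hybrid CG formulas are usually compared by experiment, because their convergence theorems read alike. This study separates two such formulas by matching upper and lower bounds. It also shows that a line search which stops short by a fixed relative amount gives the unmodified five-term method the worst-case order of steepest descent, without restarts.

## REFERENCES

1. Adeleke, O.J. and I.A. Osinuga, 2018. A five-term hybrid conjugate gradient method with global convergence and descent properties for unconstrained optimization problems. Asian J. Sci. Res., 11: 185-194.
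2. Fletcher, R. and C.M. Reeves, 1964. Function minimization by conjugate gradients. Comput. J., 7: 149-154.
3. Dai, Y.H. and Y. Yuan, 1999. A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim., 10: 177-182.
4. Fletcher, R., 1987. Practical Methods of Optimization. 2nd Edn., Wiley, Chichester.
5. Jian, J., L. Han and X. Jiang, 2015. A hybrid conjugate gradient method with descent property for unconstrained optimization. Applied Math. Model., 39: 1281-1290.
6. Ortega, J.M. and W.C. Rheinboldt, 1970. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York.
7. Wei, Z., S. Yao and L. Liu, 2006. The convergence properties of some new conjugate gradient methods. Applied Math. Comput., 183: 1341-1350.
8. Gilbert, J.C. and J. Nocedal, 1992. Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim., 2: 21-42.
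9. Dai, Y.H. and Y. Yuan, 1996. Convergence properties of the conjugate descent method. Adv. Math. (China), 25: 552-562.
10. Cartis, C., N.I.M. Gould and Ph.L. Toint, 2010. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim., 20: 2833-2852.
11. Chan--Renous-Legoubin, R. and C.W. Royer, 2022. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim., 10: 100044.
12. Neumaier, A., M. Kimiaei and B. Azmi, 2024. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Numer. Algorithms, 97: 1607-1633.
13. Kimiaei, M. and S. Babaie-Kafaki, 2026. Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707.
14. Grippo, L. and S. Lucidi, 1997. A globally convergent version of the Polak-Ribière conjugate gradient method. Math. Program., 78: 375-391.
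15. Das Gupta, S., R.M. Freund, X.A. Sun and A. Taylor, 2023. Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
16. Drori, Y. and O. Shamir, 2020. The complexity of finding stationary points with stochastic gradient descent. Proc. 37th Int. Conf. Machine Learning, PMLR 119.
17. Wells, J.C., 1973. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 8: 135-152.
18. Azagra, D., E. Le Gruyer and C. Mudarra, 2018. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 274: 3003-3032.
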